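# The exact complexity of the strong subdifferential sum rule in separable Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, in each separable Banach space $X$, the possible sets of validity of the Hiriart-Urruty–Phelps sum formula with the norm closure in place of the weak\* closure. For a convex function subject to two linear equality constraints, consider the right-hand sides on the unit circle for which the formula holds. The sets so obtained are exactly the coanalytic sets when $X^*$ is nonseparable, and exactly the $F_{\sigma\delta}$ sets when $X^*$ is separable and $X$ is nonreflexive. For a fixed pair of functions, the points where the formula fails form an analytic set, respectively an $F_\sigma$ set, whose trace on a segment is arbitrary within that class. Consequently, the closure condition of Correa, Hantoute and Jourani for the norm topology is Borel, on pairs finite at the origin, if and only if $X^*$ is separable. Otherwise, no analytic condition lies between it and the weak\* closedness of the sum of the epigraphs of the conjugates.

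**Key words.** Convex functions, approximate subdifferential, qualification conditions, Asplund spaces, coanalytic sets.

**Mathematics Subject Classification (2020):** 49J53 - 46N10 - 46B22 - 54H05

## 1 Introduction

Let $f,g:X\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous (lsc) convex functions on a Banach space $X$, finite at a common point. Hiriart-Urruty and Phelps [7] proved that
$$\partial(f+g)(x)=\bigcap_{\delta>0}\operatorname{cl}\big(\partial_\delta f(x)+\partial_\delta g(x)\big)\tag{1}$$
when the closure is taken in the weak\* topology. Here the closure in (1) is always taken in norm. Correa, Hantoute and Jourani [5, Corollary 4] showed that this strong formula holds at every point if and only if the inf-convolution of the conjugates has the same lsc hull in the two topologies:
$$\overline{f^*\square g^*}^{\,w^*}=\overline{f^*\square g^*}.\tag{2}$$
By [5, Theorem 14], condition (2) also characterizes the limiting formula of Thibault [14]. It is automatic in reflexive spaces, and it fails for some pair in every nonreflexive space [16]. Further equivalent statements are given in [6].

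Condition (2) has to be checked at every functional, whereas a qualification condition like that of Moreau and Rockafellar is checked by exhibiting one point and one ball. We ask whether the characterization in [5] can be improved to one of the latter kind, or to one consisting of countably many tests. For separable $X$, we show that this is possible precisely when $X^*$ is separable. In that case we give a test of optimal Borel class. In all other separable spaces, among them $\ell_1$, $L_1[0,1]$ and $C[0,1]$, condition (2) is complete coanalytic. The obstruction already appears for one bounded convex set cut by the translates of one subspace of codimension two. Moreover, each translate in that example either satisfies the exact rule $\partial(f+g)=\partial f+\partial g$ or violates (1) at some point.

Non-Borel sets are known to arise elsewhere in the geometry of Banach spaces. Kaufman [9] renormed nonreflexive spaces so that the norm-attaining functionals do not form a Borel set, and Bossard [3] computed the complexity of many classes of separable spaces. We borrow from this line of work the idea of coding an analytic set in a convex set. Our constructions rest on the classical systems of James [8] and Stegall [13]. For (2) itself, the only earlier lower bound we know is the existence of counterexamples mentioned above.

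Section 2 collects the notation, the theorems of James and Stegall, and a coding lemma. In Section 3, Theorem 2 gives the test for (2), from which the upper bounds follow.

The main result is Theorem 6 in Section 4. It identifies the sets of right-hand sides for which (2) can hold under two linear constraints. Corollaries 7 and 8 draw the consequences for qualification conditions and for Asplund spaces.

Section 5 treats formula (1) at individual points (Theorem 10). In Section 6 we show that, in spaces containing $\ell_1$, the lower bound persists for indicator functions of linear subspaces.

## 2 Notation and preliminary results

All spaces are real. We write $\theta$ for the origin, $B_X$ for the closed unit ball, and $\Gamma(X)$ for the set of proper lsc convex functions on $X$. The indicator and support functions of a set $A$ are $\mathrm I_A$ and $\sigma_A$. For $x\in\operatorname{dom}f$ and $\delta\ge0$,
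$$\partial_\delta f(x):=\{x^*\in X^*\mid f(x)+f^*(x^*)\le\langle x^*,x\rangle+\delta\},$$
and this set is empty for other $x$. A bar without a superscript denotes the norm-lsc hull.

Let $f,g\in\Gamma(X)$ with $\operatorname{dom}f\cap\operatorname{dom}g\neq\emptyset$, and put $\varphi:=f^*\square g^*$. Recall that $\overline\varphi^{\,w^*}=(f+g)^*$ [15]. We call the pair $(f,g)$ *regular* if (2) holds, that is, if $\overline\varphi$ is weak\*-lsc. We call it *closed* if $\operatorname{epi}f^*+\operatorname{epi}g^*$ is weak\*-closed. Equivalently, $\varphi$ is weak\*-lsc and the infimum defining it is attained whenever it is finite. A closed pair is regular and satisfies $\partial(f+g)=\partial f+\partial g$ [4]. Neither notion is affected by renorming $X$ or by translating $f$ and $g$ by the same vector.

The right-hand side of (1) equals
$$\Sigma(x):=\{x^*\in X^*\mid (f+g)(x)+\overline\varphi(x^*)\le\langle x^*,x\rangle\}\subset\partial(f+g)(x).\tag{3}$$
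Indeed, membership in either set means that there are $u_k^*,v_k^*$ with $u_k^*+v_k^*\to x^*$ such that the nonnegative numbers $f(x)+f^*(u_k^*)-\langle u_k^*,x\rangle$ and $g(x)+g^*(v_k^*)-\langle v_k^*,x\rangle$ tend to $0$.

We follow [10] for descriptive set theory. A subset of a standard Borel space is *analytic* if it is the projection of a Borel subset of the product with another such space. It is *coanalytic* if its complement is analytic. A coanalytic set is *complete* if every coanalytic set is its preimage under a Borel map; it is then not analytic.

Suppose that $X$ is separable. Then $X^*$ with its weak\* Borel sets is a standard Borel space. So is the set of nonempty closed subsets $F$ of $X\times\mathbb R$, with the Effros $\sigma$-field generated by the sets $\{F\mid F\cap U\ne\emptyset\}$, $U$ open. There is also a sequence of Borel maps selecting a dense sequence in each $F$ [10, Theorems 12.6 and 12.13]. The epigraphs of members of $\Gamma(X)$ are the convex $F$ with $F+(\theta,1)\subset F$ and $F-(\theta,1)\not\subset F$. These conditions can be checked on the selected points, so $\Gamma(X)$ is a standard Borel space.

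For a finite binary word $s$ of length $|s|$ and $\xi\in2^{\mathbb N}$, we write $s\prec\xi$ if $\xi$ begins with $s$. We put $\chi_s(\xi):=1$ in that case and $\chi_s(\xi):=0$ otherwise.

**Theorem A** (James [8]): *If $Y$ is a nonreflexive Banach space, there are bounded sequences $(e_j)_{j\ge1}\subset Y$ and $(r_k^*)_{k\ge1}\subset Y^*$ such that $\langle r_k^*,e_j\rangle=1$ for $k\le j$ and $\langle r_k^*,e_j\rangle=0$ for $k>j$.*

Note that every weak\* cluster point of $(r_k^*)$ vanishes on all the $e_j$.

**Theorem B** (Stegall [13]): *If $Y$ is a separable Banach space with nonseparable dual, there are a weak\*-continuous map $\xi\mapsto y_\xi^*$ from $2^{\mathbb N}$ into $B_{Y^*}$ and vectors $y_s\in2B_Y$, indexed by the finite binary words, such that*
$$|\langle y_\xi^*,y_s\rangle-\chi_s(\xi)|\le\tfrac14\qquad\forall s,\ \forall\xi.\tag{4}$$

We denote by $\mathbb D$ the closed Euclidean unit disc in $\mathbb R^2$, by $\mathbb T$ its boundary, and by $|\cdot|$ the Euclidean norm. The following is a variant of the usual representation of analytic sets by trees.

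**Lemma 1** *Let $T$ be $[0,1]$ or $\mathbb T$, and let $E\subset T$ be nonempty and analytic. There are a continuous surjection $\pi:2^{\mathbb N}\to T$ and a set $S$ of finite binary words such that*
$$G:=\{\xi\in2^{\mathbb N}\mid s\prec\xi\text{ for infinitely many }s\in S\}$$
*satisfies $\pi(G)=E$, and $\pi^{-1}(t)\setminus G$ is dense in $\pi^{-1}(t)$ for every $t\in T$.*

**Proof.** The set $N$ of binary sequences with infinitely many ones is homeomorphic to $\mathbb N^{\mathbb N}$. Hence $E=e(N)$ for a continuous map $e:N\to T$. Let $q:2^{\mathbb N}\to T$ be a continuous surjection. Write $\xi=(\alpha_1,\beta_1,\alpha_2,\beta_2,\dots)$ and set
$$\pi(\xi):=q(\alpha),\qquad F:=\{\xi\mid\beta\in N,\ q(\alpha)=e(\beta)\}.$$
Then $\pi(F)=E$. Let $S$ consist of the words of even length that end in $1$ and begin some element of $F$. Clearly $F\subset G$. If $\xi\in G$, then $\beta\in N$ and $\xi$ lies in the closure of $F$, so $\xi\in F$ by continuity. Thus $G=F$. Finally, replacing the digits of $\beta$ beyond the $n$-th by zeros gives points outside $G$ that converge to $\xi$ and have the same image under $\pi$. ■

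## 3 A test for the closure condition

We first rewrite (2) in terms of Lipschitz functions. For positive integers $m,n$, define
$$\varphi_m(x^*):=\inf\{f^*(u^*)+g^*(v^*)+m\|x^*-u^*-v^*\|\mid u^*,v^*\in X^*\},$$
$$\psi_n(x):=\sup\{\langle u^*+v^*,x\rangle-f^*(u^*)-g^*(v^*)\mid\|u^*+v^*\|<n\}.$$
When the domains of $f$ and $g$ meet, $\varphi$ is proper and has a continuous affine minorant. Each $\varphi_m$ and each $\psi_n$ is then either Lipschitz or identically $-\infty$, and
$$\varphi_m=\overline\varphi\,\square\, m\|\cdot\|,\qquad\sup_m\varphi_m=\overline\varphi.\tag{5}$$

**Theorem 2** *Let $X$ be a Banach space, let $\mathcal D\subset X$ and $\mathcal D^*\subset X^*$ be norm dense, and let $f,g\in\Gamma(X)$ with $\operatorname{dom}f\cap\operatorname{dom}g\ne\emptyset$. Then $(f,g)$ is regular if and only if, for all $m,n\ge1$, $r\in\mathbb Q$ and $x^*\in\mathcal D^*$,*
$$\varphi_m(x^*)\le r\quad\text{or}\quad\psi_n(x)\le\langle x^*,x\rangle-r\ \text{ for some }x\in\mathcal D\cap mB_X.\tag{6}$$

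**Proof.** We claim that, for fixed $n$, condition (6) for all $m,r,x^*$ is equivalent to $\overline\varphi\le\psi_n^*$. Both statements hold if $\psi_n\equiv-\infty$, so suppose that $\psi_n$ is Lipschitz. Condition (6) for all rational $r$ then reads
$$\varphi_m(x^*)\le\sup_{x\in mB_X}\{\langle x^*,x\rangle-\psi_n(x)\}=(\psi_n^*\,\square\, m\|\cdot\|)(x^*),$$
where the equality is the Moreau–Rockafellar formula. By continuity, this inequality holds on $\mathcal D^*$ if and only if it holds on $X^*$. The claim now follows from (5).

Since $\psi_n\le f+g$, we have $\psi_n^*\ge(f+g)^*=\overline\varphi^{\,w^*}$. Hence regularity implies (6).

Conversely, suppose that $\overline\varphi\le\psi_n^*$ for all $n$. On the open ball of radius $n$ we have $\psi_n^*\le\varphi$, and therefore $\psi_n^*\le\overline\varphi$. If a net $(x_i^*)$ in that ball converges weak\* to $x^*$, then
$$\overline\varphi(x^*)\le\psi_n^*(x^*)\le\liminf_i\psi_n^*(x_i^*)\le\liminf_i\overline\varphi(x_i^*).$$
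By the Krein–Šmulian theorem, the convex sublevel sets of $\overline\varphi$ are weak\*-closed. ■

**Remark 1** It matters that the Krein–Šmulian theorem is applied to $\overline\varphi$ and not to $\varphi$. In the dual of any nonreflexive space, the limits of bounded nets from a convex set may fail to fill its weak\* closure [11, Theorem 2]. For this reason we do not use the identity for bounded weak\* closures stated before [5, Corollary 2].

**Lemma 3** *Let $X$ be a separable Banach space. Then $(f,g,x^*)\mapsto\varphi_m(x^*)$ is Borel on $\Gamma(X)^2\times X^*$, and $(f,g)\mapsto\psi_n(x)$ is Borel on $\Gamma(X)^2$ for each $x\in X$.*

**Proof.** If $(a_j(f),\rho_j(f))_j$ is a Borel choice of a dense sequence in $\operatorname{epi}f$, then $f^*(u^*)=\sup_j\{\langle u^*,a_j(f)\rangle-\rho_j(f)\}$ is Borel in $(f,u^*)$. Now $\varphi_m(x^*)<r$ if and only if, for some $k$, there is $(u^*,v^*)\in(kB_{X^*})^2$ with
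$$f^*(u^*)+g^*(v^*)+m\|x^*-u^*-v^*\|\le r-1/k.$$
For each $k$, this defines a Borel set whose sections in the compact metrizable space $(kB_{X^*},w^*)^2$ are compact. Such a set has Borel projection, by the Arsenin–Kunugui theorem [10, Theorem 18.18]. The set where $\psi_n(x)>r$ is treated in the same way, using the constraints $\|u^*+v^*\|\le n-1/k$ and $\langle u^*+v^*,x\rangle-f^*(u^*)-g^*(v^*)\ge r+1/k$. ■

For a family $(f_t,g_t)$ indexed by a metric space, we shall use the following continuity assumption. Whenever $t_k\to t$ and $x^*\in X^*$, there are $u_k^*\to x^*$ and $v_k^*\to x^*$ in norm with
$$\limsup_kf_{t_k}^*(u_k^*)\le f_t^*(x^*),\qquad\limsup_kg_{t_k}^*(v_k^*)\le g_t^*(x^*).\tag{7}$$
This is the assumption on the conjugates in [5, Theorem 1]. It holds for slice-continuous families [2].

**Corollary 4** *Let $X$ be a separable Banach space, and let $(f_t,g_t)_{t\in T}$ be a family in $\Gamma(X)^2$ with $\operatorname{dom}f_t\cap\operatorname{dom}g_t\ne\emptyset$ for all $t$. Put $V:=\{t\in T\mid(f_t,g_t)\text{ is regular}\}$.*

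(i) *If $T$ is a standard Borel space and the family is Borel, then $V$ is coanalytic. If moreover $X^*$ is separable, then $V$ is Borel.*

(ii) *If $T$ is a metric space, (7) holds, and $X^*$ is separable, then $V$ is $F_{\sigma\delta}$.*

**Proof.** Take $\mathcal D$ countable. By Lemma 3, (6) is a Borel condition on $(t,x^*)$. Assertion (i) follows by taking $\mathcal D^*=X^*$ in general, and $\mathcal D^*$ countable when $X^*$ is separable.

Under (7), the defining formulas show that $\varphi_m(x^*)$ is upper semicontinuous in $t$ and that $\psi_n(x)$ is lsc in $t$. So (6) defines the union of a $G_\delta$ set and an $F_\sigma$ set, which is $F_{\sigma\delta}$. The set $V$ is a countable intersection of such sets. ■

## 4 The sum rule under two linear constraints

We now show that these upper bounds are attained in every space to which they apply, apart from the reflexive ones. Fix a continuous linear surjection $L:X\to\mathbb R^2$ and put $g_b:=\mathrm I_{L^{-1}(b)}$. For $f\in\Gamma(X)$ with $\mathbb T\subset L(\operatorname{dom}f)$, let
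$$V(f):=\{b\in\mathbb T\mid(f,g_b)\text{ is regular}\}.$$
We identify $X$ with $Y\times\mathbb R^2$, where $Y:=\ker L$ and $L(y,c)=c$. Then $g_b^*(y^*,a)$ equals $\langle a,b\rangle$ if $y^*=\theta$, and $+\infty$ otherwise.

**Lemma 5** *Let $W\subset Y\times\mathbb D$ be a bounded set containing $\{\theta\}\times\mathbb T$, and let $A:=\overline{\operatorname{co}}\,W$. For $b\in\mathbb T$ and $r>0$, put*
$$p_{b,r}(y^*):=\sup\{\langle y^*,y\rangle\mid(y,c)\in W,\ |c-b|<r\},\qquad p_b:=\inf_{r>0}p_{b,r}.$$
*Then $(\mathrm I_A,g_b)$ is regular if and only if $p_b$ is weak\*-lsc. If, in addition, for each $y^*$ there is $r>0$ with $p_{b,r}(y^*)=p_b(y^*)$, then the pair is closed.*

**Proof.** We have $\varphi(y^*,a)=\langle a,b\rangle+\inf_{d\in\mathbb R^2}J(d)$, where
$$J(d):=\sup_{(y,c)\in W}\{\langle y^*,y\rangle+\langle d,c-b\rangle\}.$$
For every $r>0$, $J(d)\ge p_{b,r}(y^*)-r|d|$. Hence $J(d)\ge p_b(y^*)$.

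On the other hand, $\langle b,c-b\rangle\le-\frac12|c-b|^2$ for $c\in\mathbb D$. Since $W$ is bounded and $p_{b,r}(y^*)\ge0$, it follows that $J(\lambda b)\le p_{b,r}(y^*)$ for all large $\lambda$. Therefore
$$\varphi(y^*,a)=\langle a,b\rangle+p_b(y^*),$$
and the infimum is attained if $p_{b,r}(y^*)=p_b(y^*)$ for some $r$. As $W$ is bounded, $p_b$ is Lipschitz, so $\overline\varphi=\varphi$. Both assertions follow. ■

**Theorem 6** *Let $X$ be a separable Banach space and $L:X\to\mathbb R^2$ a continuous linear surjection. As $f$ runs over the members of $\Gamma(X)$ with $\mathbb T\subset L(\operatorname{dom}f)$, the sets $V(f)$ are exactly:*

(i) *the circle $\mathbb T$, if $X$ is reflexive;*

(ii) *the $F_{\sigma\delta}$ subsets of $\mathbb T$, if $X$ is nonreflexive and $X^*$ is separable;*

(iii) *the coanalytic subsets of $\mathbb T$, if $X^*$ is nonseparable.*

*Each such set $V$ equals $V(\mathrm I_A)$ for a bounded closed convex set $A\supset\{\theta\}\times\mathbb D$. In case (iii), $A$ can be chosen so that $(\mathrm I_A,g_b)$ is closed for every $b\in V$.*

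**Proof.** In a reflexive space every pair is regular, by Mazur's theorem. In general, the functions $g_b$ are translates of $\mathrm I_{\ker L}$. So the family $(f,g_b)_{b\in\mathbb T}$ is Borel and satisfies (7) with constant sequences. By Corollary 4, $V(f)$ belongs to the stated class.

It remains to realize a given set $V$. For $V=\mathbb T$, apply Lemma 5 to $W=\{\theta\}\times\mathbb T$. Suppose now that $V\ne\mathbb T$. Since $Y$ has finite codimension, it falls under the same case as $X$.

*Case (ii).* Write $V=\bigcap_{n\ge1}\bigcup_{m\ge1}F_{n,m}$, where the sets $F_{n,m}\subset\mathbb T$ are closed and increase with $m$. Take $(e_j)$ and $(r_k^*)$ from Theorem A. As $Y^*$ is separable, after passing to a common subsequence we may assume that $(e_j)$ converges weak\* to some $\omega\in Y^{**}$. Put
$$y_{n,m}:=2^{-n}(e_{2n}+e_{2m+1}),\qquad z_n:=2^{-n}(e_{2n}+\omega)=w^*\text{-}\lim_m y_{n,m},$$
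$$W:=(\{\theta\}\times\mathbb T)\cup\bigcup_{n,m\ge1}\{y_{n,m}\}\times\big((1-\tfrac1m)\mathbb T\cup F_{n,m}\big).$$
We claim that, for $b\in\mathbb T$,
$$p_b(y^*)=\sup\Big(\{0\}\cup\{\langle z_n,y^*\rangle\mid n\ge1\}\cup\{\langle y^*,y_{n,m}\rangle\mid b\in F_{n,m}\}\Big).\tag{8}$$
The inequality "$\ge$" follows by considering the points $(\theta,b)$, the points $(y_{n,m},(1-\frac1m)b)$ as $m\to\infty$, and the points $(y_{n,m},b)$ with $b\in F_{n,m}$.

For the converse, write $p_b(y^*)=\lim_k\langle y^*,w_k\rangle$ with $(w_k,c_k)\in W$ and $c_k\to b$. If this limit is nonzero, then along a subsequence $w_k=y_{n,m_k}$ with $n$ fixed, and $(m_k)$ either tends to infinity or is constant. In the first case the limit is $\langle z_n,y^*\rangle$. If $m_k=m$ for all $k$, then $c_k\in F_{n,m}$ for large $k$, and so $b\in F_{n,m}$. This proves (8).

If $b\in V$, then for every $n$ we have $b\in F_{n,m}$ for all large $m$. The terms $\langle z_n,y^*\rangle$ can therefore be omitted from (8), and $p_b$ is weak\*-lsc.

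If $b\notin V$, choose $N$ such that $b\notin F_{N,m}$ for all $m$. Let $u^*:=r_{2N}^*-r_{2N+1}^*$. This functional equals $1$ at $e_{2N}$ and vanishes at the other $e_j$, so $\langle\omega,u^*\rangle=0$. Also, $\langle\omega,r_k^*\rangle=1$ and $\langle r_k^*,e_j\rangle\ge0$. Hence $u^*-r_k^*$ is nonpositive on every $z_n$, and on every $y_{n,m}$ with $n\ne N$. By (8),
$$p_b(u^*-r_k^*)=0\qquad\forall k.$$
A weak\* cluster point $r^*$ of $(r_k^*)$ vanishes on all the $e_j$, hence also on $\omega$. Thus $p_b(u^*-r^*)\ge\langle z_N,u^*\rangle=2^{-N}$, and $p_b$ is not weak\*-lsc. Lemma 5 gives $V(\mathrm I_A)=V$.

*Case (iii).* Take $y_s$ and $y_\xi^*$ from Theorem B, and take $\pi,S,G$ from Lemma 1 for $E:=\mathbb T\setminus V$. Define
$$c_s:=(1-2^{-|s|})\,\pi(s000\dots)\qquad(s\in S).\tag{9}$$
Then $|c_s|<1$. Moreover, for $\xi\in G$, the points $c_s$ with $s\in S$ and $s\prec\xi$ converge to $\pi(\xi)$ as $|s|\to\infty$. Put
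$$A_0:=\{y\in2B_Y\mid\langle y_\xi^*,y\rangle\le\tfrac12\ \ \forall\xi\in2^{\mathbb N}\},\qquad W:=(A_0\times\mathbb T)\cup\{(y_s,c_s)\mid s\in S\}.$$

Let $b\in V$ and $y^*\in Y^*$. We show that $p_{b,r}(y^*)=\sigma_{A_0}(y^*)$ for some $r>0$. Otherwise there are $s_k\in S$ with
$$c_{s_k}\to b,\qquad\langle y^*,y_{s_k}\rangle>\sigma_{A_0}(y^*).\tag{10}$$
By (9), $|s_k|\to\infty$. By Ramsey's theorem we may assume that either each $s_{k+1}$ extends $s_k$, or none of the words $s_k$ extends another. In the first case they all begin one sequence $\xi\in G$. Then $b=\pi(\xi)\in E$, a contradiction. In the second case each $\xi$ begins with at most one $s_k$. By (4), the average $\bar y:=\frac14\sum_{k=1}^4y_{s_k}$ then satisfies $\langle y_\xi^*,\bar y\rangle\le\frac14+\frac14$ for all $\xi$. So $\bar y\in A_0$, which contradicts (10). Since $p_b\ge\sigma_{A_0}$, we obtain $p_b=\sigma_{A_0}$, and the pair $(\mathrm I_A,g_b)$ is closed by Lemma 5.

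Now let $b\in E$, say $b=\pi(\xi)$ with $\xi\in G$. The words $s\in S$ with $s\prec\xi$ give $p_b(y_\xi^*)\ge\frac34$. If $\eta\notin G$, only finitely many $s\in S$ satisfy $s\prec\eta$, and the corresponding points $c_s$ differ from $b$. So (4) gives $p_b(y_\eta^*)\le\frac12$. By Lemma 1, $\xi$ is a limit of such sequences $\eta$, and then $y_\eta^*\to y_\xi^*$ weak\*. Hence $p_b$ is not weak\*-lsc, and the pair is not regular. ■

**Remark 2** By the Attouch–Brézis theorem [1], $(f,g_b)$ is closed whenever $b$ is interior to $L(\operatorname{dom}f)$. In the examples above $L(A)=\mathbb D$, so $\mathbb T\setminus V$ is the set of all feasible right-hand sides at which (2) fails. The same theorem shows that two constraints are needed: with one constraint, (2) fails for at most two right-hand sides.

Let $\mathcal P$ be the Borel set of pairs $(f,g)\in\Gamma(X)^2$ such that both functions are finite at $\theta$. Let $\mathcal C\subset\mathcal R\subset\mathcal P$ consist of the closed pairs and the regular pairs, respectively.

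**Corollary 7** *For a separable Banach space $X$, the following are equivalent:*

(i) *$X^*$ is separable;*

(ii) *$\mathcal R$ is Borel;*

(iii) *there is an analytic set $\mathcal Q$ with $\mathcal C\subset\mathcal Q\subset\mathcal R$.*

*If $X^*$ is nonseparable, then $\mathcal R$ is complete coanalytic.*

**Proof.** Corollary 4 shows that $\mathcal R$ is coanalytic and that (i) implies (ii). Clearly (ii) implies (iii).

Suppose that $X^*$ is nonseparable. Given a coanalytic set $V\subset\mathbb T$, take $A$ from Theorem 6(iii). The Borel map
$$b\mapsto(\mathrm I_{A-(\theta,b)},\ \mathrm I_{\ker L})$$
sends $V$ into $\mathcal C$ and $\mathbb T\setminus V$ into $\mathcal P\setminus\mathcal R$. So $V$ is the preimage of every set between $\mathcal C$ and $\mathcal R$. Choosing $V$ non-analytic disproves (iii). Completeness follows because every standard Borel space is Borel isomorphic to a Borel subset of $\mathbb T$. ■

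**Remark 3** A condition is analytic if it asserts the existence of countably many vectors, functionals, constants or closed subsets of $X$ satisfying Borel relations with $f$ and $g$. The Moreau–Rockafellar condition is an example. When $X^*$ is nonseparable, any countable list of such sufficient conditions for (2) misses a closed pair. In particular, no countable set of functionals can replace $\mathcal D^*$ in Theorem 2. When $X^*$ is separable and $X$ is nonreflexive, Theorem 6(ii) shows that the Borel class of that test cannot be lowered.

**Corollary 8** *Let $X$ be any Banach space and $L:X\to\mathbb R^2$ a continuous linear surjection. Then $X$ is Asplund if and only if $V(f)$ is Borel for every $f\in\Gamma(X)$ with separable domain and $\mathbb T\subset L(\operatorname{dom}f)$.*

**Proof.** Let $Z$ be a closed subspace containing $\operatorname{dom}f$. For the pair $(f,g_b)$,
$$\varphi(x^*)=\inf_{d\in\mathbb R^2}\{f^*(x^*-L^*d)+\langle d,b\rangle\}.$$
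This is the corresponding function for the restricted pair on $Z$, composed with the restriction map $X^*\to Z^*$. That map is a continuous open surjection for both the norm and the weak\* topologies. Composition with it therefore commutes with both lsc hulls, and $V(f)$ is the same in $X$ and in $Z$.

A Banach space is Asplund if and only if all its separable closed subspaces have separable duals [12]. It suffices to consider subspaces $Z$ with $L(Z)=\mathbb R^2$, and Theorem 6 applies to them. ■

## 5 The sum rule at individual points

We now fix the pair $(f,g)$ and study the set
$$\mathcal E(f,g):=\{x\in X\mid\text{(1) fails at }x\}.$$
The examples come from the following construction on $Y\times\mathbb R\times\mathbb R$, in which $g$ is the indicator function of the hyperplane $Y\times\mathbb R\times\{0\}$ and $x_t:=(\theta,t,0)$.

**Lemma 9** *Let $(w_j)_{j\ge1}$ be a bounded sequence in a Banach space $Y$, and let $\gamma\ge0$. Let $K\subset(Y^*,w^*)\times[0,1]$ be compact, with nonempty convex sections $K_t:=\{y^*\mid(y^*,t)\in K\}$. Put*
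$$Q_k:=\{(y^*,t)\in K\mid\langle y^*,w_j\rangle\le\gamma\ \ \forall j>k\},$$
*and assume that $Q:=\bigcup_{k\ge1}Q_k$ is dense in $K$. Then*
$$f(y,u,v):=\sup\{\langle y^*,y\rangle+2tu-t^2-kv\mid k\ge1,\ (y^*,t)\in Q_k\}$$
*is a proper lsc convex function, finite on $\operatorname{dom}g$, and for each $t\in[0,1]$:*

(i) *if $K_t\times\{t\}\subset Q$, then $\partial(f+g)(x_t)=\partial f(x_t)+\partial g(x_t)$;*

(ii) *if $\limsup_j\langle y^*,w_j\rangle>\gamma$ for some $y^*\in K_t$, then $x_t\in\mathcal E(f,g)$.*

**Proof.** The function $f$ is a supremum of continuous affine functions. By the density of $Q$,
$$f(y,u,0)=\max_{(y^*,t')\in K}\{\langle y^*,y\rangle+2t'u-t'^2\}.$$
At $(\theta,t)$ this maximum equals $t^2$, and it is attained exactly when $t'=t$. For a continuous family of continuous affine functions indexed by a compact set, the subdifferential of the maximum is the weak\*-closed convex hull of the active slopes [15, Theorem 2.4.18]. Hence
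$$\partial(f+g)(x_t)=K_t\times\{2t\}\times\mathbb R.\tag{11}$$
If $(y^*,t)\in Q_k$, then $(y^*,2t,-k)\in\partial f(x_t)$. Since $\partial g(x_t)=\operatorname{dom}g^*=\{\theta\}\times\{0\}\times\mathbb R$, assertion (i) follows.

For (ii), let $M$ bound $|\langle y^*,w_j\rangle|$ for all $(y^*,t')\in K$ and all $j$. Considering separately the terms with $k<j$ and those with $k\ge j$, we get
$$f(\lambda w_j,0,\lambda M/j)\le\lambda\gamma\qquad\forall\lambda>0.$$
Letting $\lambda\to\infty$ shows that every $(y^*,a,\beta)\in\operatorname{dom}f^*$ satisfies $\langle y^*,w_j\rangle+\beta M/j\le\gamma$. So $\operatorname{dom}f^*+\operatorname{dom}g^*$ lies in the norm-closed set
$$\{(y^*,a,\beta)\mid\limsup_j\langle y^*,w_j\rangle\le\gamma\}.$$
The right-hand side of (1) lies in this set too, and (11) gives the conclusion. ■

**Theorem 10** *Let $X$ be a separable Banach space. For $f,g\in\Gamma(X)$ with $\operatorname{dom}f\cap\operatorname{dom}g\ne\emptyset$, the set $\mathcal E(f,g)$ is analytic. It is $F_\sigma$ if $X^*$ is separable, and empty if $X$ is reflexive.*

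*Conversely, let $I\subset X$ be a nondegenerate closed segment and let $E\subset I$. Assume that*

(i) *$X$ is nonreflexive and $E$ is $F_\sigma$, or*

(ii) *$X^*$ is nonseparable and $E$ is analytic.*

*Then there are $f\in\Gamma(X)$ and an indicator function $g$ of a closed affine hyperplane, both finite on $I$, such that $\mathcal E(f,g)\cap I=E$ and $\partial(f+g)=\partial f+\partial g$ on $I\setminus E$.*

**Proof.** The reflexive case follows from [7] and Mazur's theorem. In general, by (3), $\mathcal E(f,g)$ is the projection onto $X$ of $O\cap\operatorname{gph}\partial(f+g)$, where
$$O:=\{(x,x^*)\mid(f+g)(x)+\overline\varphi(x^*)>\langle x^*,x\rangle\}.$$
The graph of $\partial(f+g)$ meets each set $X\times(kB_{X^*},w^*)$ in a closed set. The set $O$ is Borel by (5) and Lemma 3. Hence $\mathcal E(f,g)$ is analytic.

The set $O$ is also norm open. If $X^*$ is separable, it is therefore a countable union of products of closed balls. Dual balls are weak\*-compact, so the part of the graph in each such product has closed projection. Thus $\mathcal E(f,g)$ is $F_\sigma$.

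For the converse, after a translation we may write $X=Y\times\mathbb R\times\mathbb R$ with $I=\{x_t\mid t\in[0,1]\}$. We regard $E$ as a subset of $[0,1]$ and apply Lemma 9.

(i) Write $E=\bigcup_{n\ge1}E_n$ with $E_n$ closed, possibly empty. With the notation of Theorem A, take $w_j:=e_j$, $\gamma:=0$, and
$$C:=\overline{\operatorname{co}}^{\,w^*}\{r_1^*-r_k^*\mid k\ge1\},\qquad K:=(\{\theta\}\times[0,1])\cup\bigcup_{n\ge1}(2^{-n}C\times E_n).$$
The set $C$ is weak\*-compact and convex, and contains $\theta$. So $K$ is compact and has convex sections. Each convex combination of the functionals $r_1^*-r_k^*$ vanishes at $e_j$ for large $j$, so $Q$ is dense in $K$.

If $t\notin E$, then $K_t=\{\theta\}$ and Lemma 9(i) applies. If $t\in E_n$, let $r^*$ be a weak\* cluster point of $(r_k^*)$. Then $2^{-n}(r_1^*-r^*)$ belongs to $K_t$ and equals $2^{-n}$ at every $e_j$, so Lemma 9(ii) applies.

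(ii) By (i) we may assume that $E\ne\emptyset$. Use Theorem B and Lemma 1. Enumerate $S$ without repetitions as $(s_j)$, and take $w_j:=y_{s_j}$ and $\gamma:=\frac12$. For a Borel probability measure $\mu$ on $2^{\mathbb N}$, let $y_\mu^*$ be the weak\* integral $\int y_\xi^*\,d\mu(\xi)$. Put
$$K:=\Big\{(y_\mu^*,t)\ \Big|\ t\in[0,1],\ \int|\pi(\xi)-t|\,d\mu(\xi)=0\Big\}.$$
This is a continuous image of a compact set of pairs $(\mu,t)$, and its sections are nonempty and convex.

If $\mu(G)=0$, then $\chi_{s_j}\to0$ $\mu$-almost everywhere. Dominated convergence and (4) give $\limsup_j\langle y_\mu^*,w_j\rangle\le\frac14$. So the points of $K$ arising from such measures belong to $Q$. By Lemma 1, the finitely supported probability measures on $\pi^{-1}(t)\setminus G$ are dense among all probability measures on $\pi^{-1}(t)$. Hence $Q$ is dense in $K$.

If $t\notin E$, then $\pi^{-1}(t)$ misses $G$, and Lemma 9(i) applies. If $t=\pi(\xi)$ with $\xi\in G$, then $y_\xi^*\in K_t$ and $\limsup_j\langle y_\xi^*,w_j\rangle\ge\frac34$, so Lemma 9(ii) applies. ■

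## 6 Indicator functions of subspaces

For closed linear subspaces $M,N\subset X$, the pair $(\mathrm I_M,\mathrm I_N)$ is regular if and only if $M^\perp+N^\perp$ is norm dense in $(M\cap N)^\perp$. In $\ell_1$, $L_1[0,1]$ and $C[0,1]$, this special case is as complex as the general one.

**Theorem 11** *Let $X$ be a Banach space containing an isomorphic copy of $\ell_1$, and let $V\subset\mathbb T$ be coanalytic. There are closed linear subspaces $M$ and $N_b$, $b\in\mathbb T$, such that $(\mathrm I_M,\mathrm I_{N_b})$ is regular if and only if $b\in V$. Moreover, $M\cap N_b$ is independent of $b$, and for some constant $\kappa$,*
$$\operatorname{dist}(x,N_{b'})\le\kappa\,|b-b'|\,\|x\|\qquad\forall b,b'\in\mathbb T,\ \forall x\in N_b.$$

**Proof.** If $V=\mathbb T$, take $M=N_b=\{\theta\}$. Otherwise take $\pi,S,G$ from Lemma 1 for $E:=\mathbb T\setminus V$, and define $c_s$ by (9). We use a standard tree space: let $Z$ be the completion of the finitely supported families $(z_s)_{s\in S}$ under the norm
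$$\|z\|:=\sup_{\xi\in2^{\mathbb N}}\sum_{s\in S,\ s\prec\xi}|z_s|.$$
Its unit vectors form a normalized $1$-unconditional basis. The diagonal operator $\Lambda_b$ with entries $|b-c_s|\in(0,2]$ is injective, and $\|\Lambda_b-\Lambda_{b'}\|\le|b-b'|$. We claim that $\Lambda_b^*$ has norm-dense range if and only if $b\in V$.

Let $b=\pi(\xi)$ with $\xi\in G$. Every functional in the range of $\Lambda_b^*$ tends to $0$ along the unit vectors indexed by the words $s\prec\xi$. So the functional $z\mapsto\sum_{s\in S,\,s\prec\xi}z_s$ is at distance at least $1$ from that range.

Let $b\in V$ and $z^*\in Z^*$. Denote by $\Omega$ the compact set of all $\zeta\in\{-1,0,1\}^S$ whose support is totally ordered by extension of words. The map $z\mapsto(\zeta\mapsto\sum_s\zeta_sz_s)$ embeds $Z$ isometrically into $C(\Omega)$. Hence $z^*$ is represented by a finite signed measure $\nu$ on $\Omega$. Let $R_k$ be the coordinate projection associated with $S_k:=\{s\in S\mid|b-c_s|<1/k\}$. Then
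$$\|R_k^*z^*\|\le|\nu|(\Omega_k),\qquad\Omega_k:=\{\zeta\in\Omega\mid\operatorname{supp}\zeta\cap S_k\ne\emptyset\}.$$
The open sets $\Omega_k$ decrease and have empty intersection. Indeed, a totally ordered set meeting every $S_k$ would be infinite and would determine some $\xi\in G$ with $\pi(\xi)=b$. Thus $z^*-R_k^*z^*\to z^*$ in norm. These functionals lie in the range of $\Lambda_b^*$, since $|b-c_s|\ge1/k$ outside $S_k$. The claim is proved.

Let $X_0\subset X$ be isomorphic to $\ell_1$. As $Z\times Z$ is separable, there is a continuous linear surjection $(P_1,P_2):X_0\to Z\times Z$. Put
$$M:=\ker P_2,\qquad N_b:=\ker(P_2-\Lambda_bP_1).$$
Since $\Lambda_b$ is injective, $M\cap N_b=\ker P_1\cap\ker P_2$. If $x\in N_b$, subtracting from $x$ a preimage of $(\theta,(\Lambda_b-\Lambda_{b'})P_1x)$ gives a point of $N_{b'}$. The distance estimate then follows from the open mapping theorem.

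The operators $P_2$ and $P_2-\Lambda_bP_1$ are surjective. So, with annihilators taken in $X_0^*$,
$$M^\perp+N_b^\perp=P_1^*\Lambda_b^*Z^*+P_2^*Z^*,\qquad(M\cap N_b)^\perp=P_1^*Z^*+P_2^*Z^*.$$
As $(P_1,P_2)^*$ is an isomorphic embedding, the claim shows that the first space is dense in the second exactly when $b\in V$. The corresponding spaces in $X^*$ are their preimages under the open surjection $X^*\to X_0^*$, so the same conclusion holds there. ■

We do not know whether Theorem 11 extends to every separable Banach space with nonseparable dual.
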